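# Uniform Probabilistic Completeness of Randomized Possibility Graphs Applied to Quasi-static Walking under Strict Semi-algebraic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The completeness theorem for the Randomized Possibility Graph bounds the probability of failure in terms of the length and clearance of an unknown solution. We remove both quantities from the bound. Consider a legged robot that moves quasi-statically, with whole body constraints that are open and exclude kinematic singularities. Suppose the problem is described by any number of polynomials of bounded degree, with coordinates and integer coefficients bounded by $B$. Under mild conditions on the samplers and the local planner, we show that if any solution exists, then $N$ draws from each sampler fail with probability at most $B^C\exp(-N/B^C)$. The constant $C$ is large, but it depends only on the dimension, the degree and a sampler exponent. The terrain may be uneven, and the number of steps is unrestricted. For fixed dimension and degree, solvability can also be decided exactly in polynomial time. If either openness or the reversibility of quasi-static motion is dropped, solvability becomes undecidable.

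## I. Introduction

When a locomotion planner has run for a long time without success, its user needs to know whether to keep waiting. Probabilistic completeness promises that a solution will eventually be found, at a rate that depends on that solution. A stopping rule requires a rate that can be computed from the problem statement.

Footstep planners obtain guarantees by restricting the problem. Kuffner et al. [3] search over a finite set of actions. Deits and Tedrake [4], and recently Wang and Tonneau [5], work with convex descriptions of the terrain and of the robot's reach. Their guarantees do not cover every whole body motion.

Multi-modal PRM [6] does cover these motions, given finitely many contact modes. Later analyses treat continuous families of modes under expansiveness or robustness assumptions [7], [8], [9]. Finite-sample bounds for roadmaps [10], [11], [12], [13] take the clearance of a solution as an input. An unsuccessful run therefore gives no evidence against solutions of smaller clearance.

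The Randomized Possibility Graph (RPG) [2] first finds routes for the robot's root, then samples foot placements near them, and finally runs Multi-modal PRM. Grey, Ames and Liu [1] proved that its worst-case version, w-RPG, is probabilistically complete on flat ground. For the first two stages they obtain

$$
\Pr[\text{FAILURE}]\le\Big(\frac L\varepsilon+M\Big)\exp\Big(-\min\Big\{\frac{\pi^3\varepsilon^6}{6|C_N|}N_P,\ \frac{r_m^2\Delta\theta_m}{2|\mathcal F_\sigma|}N_\sigma\Big\}\Big). \tag{1}
$$

Here $L$ and $M$ are the length and step count of a solution, and $\varepsilon$, $r_m$ and $\Delta\theta_m$ measure its clearance. None of these is known in advance.

Within one mode, real algebraic geometry supplies exact algorithms and lower bounds on clearance [14], [15]. A walk of $M$ steps, however, involves a number of variables proportional to $M$. The resulting clearance bound is doubly exponentially small in $M$, and $M$ is itself unknown.

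The closest work on unbounded numbers of mode changes concerns decidability. The reduction property of Alami, Laumond and Siméon [16] replaces a sliding grasp by finitely many regrasps. Vendittelli et al. [17] and Deshpande et al. [18] prove decidability for classes of manipulation problems through controllability, and the latter also rely on open constraints. For legged robots, there is an exact algorithm for a point-bodied robot [19], and there are reductions from stepping to continuous motion [20], [21]. Our Lemmas 3 and 5 belong to this line of ideas. To our knowledge, these works do not bound the clearance of whole body walking or the convergence rate of a sampling planner.

In this paper, we prove a bound for all three stages of w-RPG that mentions no property of the solution (Theorem 3). It applies to bounded semi-algebraic problems whose whole body constraints are open and nonsingular, with samplers and a local planner as specified in Section II. For a fixed robot in a triangle mesh, the required number of samples is polynomial in the numerators and denominators of the input coordinates. The main step is to show that every solvable instance has a solution of inverse polynomial clearance, however many steps it needs (Theorem 1). The reason is that a quasi-static robot can retrace its motion and adjust its earlier footholds.

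We also obtain an exact solvability test that runs in polynomial time for fixed dimension and degree (Theorem 4). Finally, we show that no computable guarantee of this kind exists for closed constraints, or for open constraints with one-way steps (Theorem 5).

## II. Problem Definition

### A. Probabilistic Completeness

As in [1], we seek a bound $\Pr[\text{FAILURE}]\le\alpha\exp(-\beta N)$ on solvable instances, where $N$ counts samples and $\alpha,\beta>0$. We call the bound *uniform* over a class if the same $\alpha$ and $\beta$ serve for every solvable instance in the class.

### B. Modes

A configuration is a point $q$ of a smooth submanifold $\mathcal Q$ that is closed in $\mathbb R^d$. Distances are Euclidean unless stated otherwise. The coordinates may be redundant. They include the entries of the root pose $\mathrm{Proj}(q)\in SE(3)\subset\mathbb R^{12}$ and of the poses $\pi_i(q)\in Y_i$ of $k\le d$ feet. Each $Y_i$ is a manifold, usually $SE(3)$. A biped has $k=2$, and a hand that bears load counts as a foot.

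A *support* is a set $I\subseteq\{1,\dots,k\}$ of feet held in contact. An instance is *strict* if its constraints have the following form.

1. Each foot has compact sets $X_i\subseteq P_i\subseteq Y_i$. The set $P_i$ contains the poses that do not penetrate the terrain, and is locally path-connected. The set $X_i$ contains the *placements*, which are the poses that can bear load.
2. Each support has a bounded, possibly empty set $O_I$ that is open in $\mathcal Q$. It expresses the remaining constraints, such as balance, joint limits and collision avoidance.
3. The map $(\pi_1,\dots,\pi_k)$ is a submersion on every $O_I$. That is, singular postures of the limbs are excluded.

We assume nothing about the dimension or interior of $X_i$. Uneven terrain is allowed, as are stepping stones that fit the foot exactly.

Fix an integer $B\ge2$ that bounds the absolute values of all coordinates in the sets $P_i$ and $O_I$. Write $\pi_I=(\pi_i)_{i\in I}$ and $X_I=\prod_{i\in I}X_i$, and define

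$$
G_I=\{q\in\mathcal Q\cap[-B,B]^d:\ \pi_i(q)\in X_i\text{ for }i\in I,\ \ \pi_i(q)\in P_i\text{ for }i\notin I\},
$$

$$
F_I=G_I\cap O_I .
$$

Note that $G_I\cap G_J=G_{I\cup J}$. For $x\in X_I$, let $G_I(x)$ and $F_I(x)$ be the subsets on which $\pi_I=x$. We call $F_I(x)$ a *mode* with support $I$.

A *motion* is a finite sequence of continuous paths, each assigned a support and lying in one mode with that support. Each path begins where the previous one ends. Constant paths are allowed, and the reverse of a motion is a motion. A *solution* is a motion from $q_{\rm start}$ to $q_{\rm goal}$.

A *foothold* of a motion consists of a foot $i$ and a maximal run of consecutive paths whose supports contain $i$. The placement $\pi_i$ is constant during the run.

### C. Worst-case Randomized Possibility Graph

Fix a positive integer $D$. A sampler on a compact set $G$ is *spread* if, for every $p\in G$ and $0<r\le1$, a draw lies within $r$ of $p$ with probability at least $(r/B)^D$. We assume that all samplers are spread and all draws are independent.

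For $D$ large enough in terms of $d$, this holds for uniform sampling of positions and orientations, as in [1], over boxes with sides at least $1/B$. It also holds on any compact $G\subseteq[-B,B]^d$ if we draw uniformly from $[-2B,2B]^d$ and move to a nearest point of $G$ (compare [24]). Indeed, a draw within $r/2$ of $p$ is moved to within $r$ of $p$.

*a) Possibility Exploration.* Let $\mathscr E=[-B,B]^3\times SO(3)$. The necessary conditions define a set $C_N$, open in $\mathscr E$, that contains every $\mathrm{Proj}(F_I)$. Draw $N_P$ points from $\mathscr E$, discard those outside $C_N$, and add the projections of the start and goal. Join two points if a shortest geodesic between them lies in $C_N$.

*b) Mode Sampling.* Let $h$ bound the horizontal distance from the root to a supporting foot, and choose $\rho\ge h+1/B$. If the start and goal are connected, let $\mathcal F_\sigma$ be the union of horizontal discs of radius $\rho$ around all vertices of their component. The analysis in [1] needs a route that follows the solution but does not specify how to select it. Using the whole component removes this choice.

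For each foot, draw $N_\sigma$ placements from $X_i$ and retain those whose horizontal position is in $\mathcal F_\sigma$. Also retain its start and goal poses if they belong to $X_i$.

*c) Multi-modal PRM.* For every support $I$ and every tuple $x\in X_I$ of retained placements, draw $N_Q$ configurations from $G_I(x)$ if it is nonempty. Add the start and goal. Call a local planner on every pair of these configurations, in each mode that contains both, and search the resulting graph.

The local planner returns only valid paths. We assume that it succeeds on a set $L_I\subseteq F_I\times F_I$ with the following property:

**(L)** Every point of $F_I$ has a neighborhood in which any two points of the same mode form a pair in $L_I$.

### D. Size of an Instance

A set has *size* $(D,B)$ if it is a finite Boolean combination of sign conditions on integer polynomials of degree at most $D$, with coefficients of absolute value at most $B$. The number of polynomials is unrestricted. An instance has size $(D,B)$ if each of

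$$
\mathcal Q,\quad X_i,\quad P_i,\quad O_I,\quad C_N,\quad L_I,\quad \{q_{\rm start}\},\quad \{q_{\rm goal}\}
$$

does. Below, $c$ denotes a positive integer that depends only on $d$ and $D$ and may change between occurrences. A set constructed from the instance is *tame* if it has size $(c,B^c)$.

We use two standard results. In both, the degree and the total number of variables are fixed.

**Quantifier elimination** [22, Theorem 14.16]. A first-order formula with integer coefficients bounded by $H\ge2$ is equivalent to a quantifier-free formula with degrees $O(1)$ and coefficients $H^{O(1)}$. These bounds do not depend on the number of polynomials. The new formula can be computed in polynomial time.

**Cylindrical decomposition** [23], [22, Chapters 5 and 11]. Given such polynomials, one can compute in polynomial time a partition into cells on which their signs are constant. Fixing any initial block of coordinates in a cell leaves a connected or empty set. Each cell is specified by placing each successive coordinate at, between or beyond designated real roots of at most two polynomials. These polynomials are obtained by a fixed number of rounds of truncation, differentiation and taking coefficients and subresultants. They therefore have degrees $O(1)$ and coefficients $H^{O(1)}$.

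Consequently, formulas with boundedly many variables preserve tameness, and tame sets decompose into tame cells.

For example, fix a robot with a rational semi-algebraic model. Let the environment be a triangle mesh whose vertices, like the start and goal, have rational coordinates with numerators and denominators bounded by $B_0\ge2$. Support, collision avoidance, balance and nonsingularity are first-order conditions in a fixed number of variables. They have size $(D,B_0^D)$, where $D$ depends only on the robot and not on the number of triangles. A tame $L_I$ is always available through exact planning within a mode, by Lemmas 1 and 4. A cheaper local planner needs only a tame sufficient condition for success that satisfies (L).

## III. Proof of Completeness

We first show that reachability by arbitrarily many steps is a tame relation. This gives a solution with inverse polynomial clearance, and hence a bound for Mode Sampling. We then treat Possibility Exploration and combine the three stages. All instances in this section are strict.

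### A. Completeness of Mode Sampling

**Definition.** Let $K_I\subseteq F_I$ be compact sets. Positive numbers $(\eta,\xi)$ are *admissible* for these sets if the following hold for all supports $I,J$, including $I=J$.

- **(A1)** Any two points of $F_I$ in the same mode, both within $3\eta$ of one point of $K_I$, form a pair in $L_I$.
- **(A2)** Suppose $q\in K_I\cap K_J$ and $x\in X_{I\cup J}$, with $|x_i-\pi_i(q)|\le\xi$ for each $i\in I\cup J$. Then some $q'\in F_I\cap F_J$ satisfies $\pi_{I\cup J}(q')=x$ and $|q'-q|\le\eta$.

**Lemma 1.** *The pairs joined by a path in a common mode satisfy (L). For any $L_I$ satisfying (L) and any compact $K_I\subseteq F_I$, condition (A1) holds for all small $\eta$. For each $\eta>0$, condition (A2) holds for all small $\xi$.*

*Proof.* Let $q\in F_I\cap F_J$. By the submersion theorem, $q$ has arbitrarily small neighborhoods in $O_I\cap O_J$ of the form $V_1\times\dots\times V_k\times U$. Here $V_i$ is open in $Y_i$, $U$ is a ball, and $\pi_i$ is the projection to $V_i$. We may choose $V_i$ so that $V_i\cap P_i$ is path-connected.

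A mode with support $I$ either misses this neighborhood or meets it in a copy of $\prod_{i\notin I}(V_i\cap P_i)\times U$. This set is path-connected, which proves the first claim.

For (A1), cover $K_I$ by finitely many open balls whose doubles are neighborhoods as in (L). Take $3\eta$ below the smallest radius.

For (A2), use the product neighborhood to change the coordinates $V_i$, $i\in I\cup J$, while keeping the others fixed. This gives a radius $0<\xi_q\le\eta/2$ such that any placements within $2\xi_q$ of those of $q$ are attained in $F_I\cap F_J$ within $\eta/2$ of $q$. Cover $K_I\cap K_J$ by finitely many open balls with centers $q$ and radii $\xi_q$, and take $\xi$ below every radius. Since each $\pi_i$ is 1-Lipschitz, (A2) follows. ∎

The next lemma shows that moving the footholds preserves the entire whole body motion.

**Lemma 2.** *Let $(\eta,\xi)$ be admissible, and let $\gamma$ be a motion whose paths with support $I$ lie in $K_I$. Move each foothold, independently, to any placement of the same foot within distance $\xi$. Let $a$ and $b$ lie in the resulting first and last modes, within $\eta$ of the corresponding endpoints of $\gamma$. Then a motion through the resulting modes joins $a$ to $b$.*

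*Proof.* Subdivide each path by waypoints, including both endpoints, so that consecutive waypoints are at most $\eta$ apart. Replace the first waypoint of $\gamma$ by $a$ and the last by $b$. Replace every other waypoint by the point that (A2) gives for the new placements. At a junction of two paths, apply (A2) with both of their supports. A foot in both supports belongs to a single foothold, so its new placement is unambiguous.

Consecutive replacement points lie in a common mode, say with support $I$. They are within $2\eta$ of one point of $K_I$, so (A1) joins them. ∎

**Definitions.** Let $S$ be a set of feet and $\bar S$ its complement. An *$S$-motion* uses only supports containing $\bar S$, so it keeps $\pi_{\bar S}$ constant. Write $q\sim_S q'$ if an $S$-motion joins $q$ to $q'$. This is an equivalence relation on $Z_S=\bigcup_{I\supseteq\bar S}F_I$. For $i\in S$, let

$$
R_{S,i}=\bigcup_{I\supseteq\bar S,\ i\notin I}F_I
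$$

be the configurations at which foot $i$ can be released. A point of $Z_S$ is *$S$-mobile* if its class meets $R_{S,i}$ for every $i\in S$. Let $W_S$ be the set of these points. It is a union of classes.

**Lemma 3.** *Let $I\supseteq\bar S$ and $q\in W_S\cap F_I$. Every $q'\in F_I$ sufficiently close to $q$ with $\pi_{\bar S}(q')=\pi_{\bar S}(q)$ satisfies $q'\sim_S q$.*

*Proof.* For each $i\in S$, follow an $S$-motion from $q$ to $R_{S,i}$. Insert a constant path whose support contains $\bar S$ and omits $i$, and then retrace the motion to $q$. Concatenate these excursions, and put a constant path with support $I$ at each end.

Let $K_J$ be the union of the images of the paths with support $J$ in this closed motion. Lemma 1 gives an admissible pair $(\eta,\xi)$, taking $L_J$ to be connectivity within a mode. Suppose $|q'-q|\le\min(\eta,\xi)$.

Every foot $i\in I\cap S$ is released during the motion, so its first and last footholds are distinct runs. Move its last foothold to $\pi_i(q')$. Leave all other footholds unchanged. The resulting first mode contains $q$, and the resulting last mode contains $q'$. Lemma 2 joins them using the same supports, hence by an $S$-motion. ∎

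The excursions may be long. In particular, the robot need not be able to lift either foot near $q$.

Next we need two algebraic facts. Part (b) applies the cell adjacency method of [14] with parameters.

**Lemma 4.**

*(a) A tame subset of $\mathbb R$ that contains an interval $(0,\epsilon)$ contains $(0,B^{-c}]$.*

*(b) Let $A_1,\dots,A_s\subseteq\mathbb R^p\times\mathbb R^d$ be tame, with $p$ bounded in terms of $d$, and let $A_j(t)$ denote the fiber over $t$. Call $a,b$ chained over $t$ if there is a sequence $a=a_0,\dots,a_l=b$, $l\ge1$, in which each consecutive pair lies in one connected component of some $A_j(t)$. The set of chained triples $(t,a,b)$ is tame. For fixed $d$ and $D$, it can be computed in polynomial time.*

*Proof.* (a) By Cauchy's root bound, a nonzero integer polynomial with coefficients bounded by $H$ has no root in $(0,1/(1+H))$. Membership in the set is therefore constant on that interval.

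(b) Take a cylindrical decomposition adapted to all the $A_j$, with the coordinates of $t$ first. For cells $U,V$ contained in a common $A_j$, let $T_{UV}$ be the set of $t$ for which one of $U(t),V(t)$ meets the closure of the other. Quantifier elimination shows that $T_{UV}$ is tame.

Form a graph $\Gamma_t$ on the cells contained in $\bigcup_jA_j$, with an edge $UV$ when $t\in T_{UV}$. Each $A_j(t)$ is a finite union of connected cell fibers, so its components are determined by these adjacencies. It follows that $a,b$ are chained over $t$ exactly when the cells of $(t,a)$ and $(t,b)$ lie in one component of $\Gamma_t$.

The graph $\Gamma_t$ depends only on the signs at $t$ of the polynomials describing the sets $T_{UV}$. The chained triples are thus a finite union of sets of the form

$$
\{(t,a,b):\ t\text{ has a given sign vector},\ (t,a)\in U,\ (t,b)\in V\}.
$$

This description introduces no further polynomials, whatever the length of the chains. Hence the set is tame.

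There are polynomially many cells and realizable sign vectors, and a second cylindrical decomposition lists the sign vectors. One computation of graph components for each sign vector gives the description. ∎

**Definition.** For $\mu>0$, the *$\mu$-shrunk instance* replaces each $O_I$ by

$$
O_I^\mu=\{q\in\mathcal Q:\ \operatorname{dist}(q,\mathcal Q\setminus O_I)>\mu\}.
$$

It is again strict. We mark its sets and relations with a superscript $\mu$.

**Lemma 5.** *For an instance of size $(D,B)$ and every set $S$ of feet, the set $\{(\mu,q,q'):\mu>0,\ q\sim_S^\mu q'\}$ is tame. For fixed $d$ and $D$, it can be computed in polynomial time.*

*Proof.* We use induction on $|S|$. The variable $\mu$ is a parameter throughout, and we omit its superscript.

Let $i\in S$. The class of $q\in Z_S$ meets $R_{S,i}$ if and only if

$$
q\in R_{S,i}\quad\text{or}\quad\exists q''\in R_{S,i}:\ q\sim_{S\setminus\{i\}}q''. \tag{2}
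$$

To see necessity, stop a motion to $R_{S,i}$ just before its first path whose support omits $i$, if there is one. Sufficiency is immediate. By induction and quantifier elimination, $W_S$ is tame. For $S=\emptyset$ this holds directly, since $W_\emptyset=Z_\emptyset$.

For $I\supseteq\bar S$, define the tame families

$$
A_I(t)=\{q\in W_S\cap F_I:\ \pi_{\bar S}(q)=t\}.
$$

We claim that $q\sim_S q'$ if and only if at least one of the following holds:

1. $q\sim_{S\setminus\{i\}}q'$ for some $i\in S$;
2. $q$ and $q'$ are chained in the sets $A_I(t)$, where $t=\pi_{\bar S}(q)$.

Suppose an $S$-motion joins $q$ to $q'$. If $q\notin W_S$, some foot $i\in S$ belongs to every support of the motion, and the first condition holds. If $q\in W_S$, the entire motion stays in $W_S$. Each of its paths then lies in one component of some $A_I(t)$, and the second condition holds.

Conversely, the first condition clearly implies $q\sim_S q'$. By Lemma 3, the classes of $\sim_S$ partition each $A_I(t)$ into relatively open sets. Each connected component of $A_I(t)$ therefore lies in one class. So the second condition also implies $q\sim_S q'$, which proves the claim.

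The first condition is tame by induction. The second is tame by Lemma 4(b), with parameters $(\mu,t)$. The whole induction uses quantifier elimination and Lemma 4(b) a number of times that depends only on $k$. Both the size bound and the running time follow. ∎

All three stages use the following form of the covering argument of [10].

**Lemma 6.** *Draw $N$ points from a spread sampler on $G\subseteq[-B,B]^m$, where $m\le d$. Let $A\subseteq G$, $0<r\le1$, and $n(r)=(5B\sqrt d/r)^d$. Except with probability at most*

$$
n(r)\exp\big(-N(r/2B)^D\big),
$$

*there are at most $n(r)$ samples, each within $r$ of $A$, that together come within $r$ of every point of $A$.*

*Proof.* Choose a maximal subset of $A$ with pairwise distances greater than $r/2$. A cube of side $r/(2\sqrt d)$ contains at most one chosen point, so there are at most $n(r)$ of them. It suffices to have a sample within $r/2$ of each. The union bound gives the result. ∎

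When $r\ge B^{-c}$, this probability has the form $B^c\exp(-N/B^c)$, and $n(r)\le B^c$.

**Theorem 1.** *Suppose a strict instance of size $(D,B)$ has a solution. Then there are $\mu,\eta,\xi\in[B^{-c},1/(2B)]$, with $2\eta<\mu$, such that:*

1. *the $\mu$-shrunk instance has a solution $\gamma$;*
2. *$(\eta,\xi)$ is admissible, in the original instance, for the sets $K_I=\overline{F_I^\mu}$.*

*If $\mathcal F_\sigma$ contains the horizontal position of every placement within $\xi$ of a foothold of $\gamma$, then the retained placements fail to support a whole body solution with probability at most*

$$
B^c\exp(-N_\sigma/B^c). \tag{3}
$$

*Proof.* Each path of a solution has compact image in the corresponding open set $O_I$. The $\mu$-shrunk instance is therefore solvable for all small $\mu$. By Lemma 5 with $S=\{1,\dots,k\}$, and quantifier elimination for the start and goal, the set of $\mu$ for which it is solvable is tame. Lemma 4(a) lets us take $\mu=B^{-c}$.

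The sets $K_I$ are now tame and compact. They lie in $G_I$ at distance at least $\mu$ from $\mathcal Q\setminus O_I$, so $K_I\subseteq F_I$.

Condition (A1) is a first-order condition on $\eta$, and it holds for all small $\eta$ by Lemma 1. Lemma 4(a) thus gives a value $\eta=B^{-c}$. With this value fixed, the same argument for (A2) gives $\xi=B^{-c}$. At each choice we may increase $c$ to meet the stated upper bounds.

For each foot, apply Lemma 6 with $r=\xi$ to the set of its placements in $\gamma$. Except with probability (3), we obtain at most $B^c$ samples that come within $\xi$ of every foothold. They are retained by the assumption on $\mathcal F_\sigma$. Keep the footholds of the first and last paths unchanged, since their placements are always retained. Move every other foothold to one of these samples. Lemma 2, with $a=q_{\rm start}$ and $b=q_{\rm goal}$, gives a solution. ∎

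### B. Completeness of Possibility Exploration

It remains to obtain the sampling region that Theorem 1 requires.

**Theorem 2.** *Suppose a strict instance of size $(D,B)$ has a solution, and let $\gamma$ and $\xi$ be as in Theorem 1. Except with probability at most $B^c\exp(-N_P/B^c)$, Possibility Exploration connects the start and goal, and $\mathcal F_\sigma$ contains the horizontal position of every placement within $\xi$ of a foothold of $\gamma$.*

*Proof.* The tame compact set $K=\mathrm{Proj}(\bigcup_IK_I)$ lies in the open set $C_N$. For all small $\varepsilon$, the closed $4\varepsilon$-neighborhood of $K$ in $\mathscr E$ lies in $C_N$. This is a first-order condition, so Lemma 4(a) lets us take $\varepsilon=B^{-c}\le1/(2B)$.

Choose points $p_0,\dots,p_l$ in order along $\mathrm{Proj}(\gamma)$, with consecutive distances at most $\varepsilon$. Include the endpoints of every path of $\gamma$. By Lemma 6, except with the stated probability, each $p_j$ has a sample $s_j$ within $\varepsilon$. Take $s_0=p_0$ and $s_l=p_l$.

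We have $|s_j-s_{j+1}|\le3\varepsilon$. Along a shortest geodesic of $\mathscr E$, the Euclidean distance from its first point is nondecreasing. This is clear for translation, and a rotation through $\theta\le\pi$ has Euclidean displacement $2\sqrt2\sin(\theta/2)$. The geodesic from $s_j$ to $s_{j+1}$ therefore stays within $4\varepsilon$ of $p_j$, and lies in $C_N$. All the $s_j$ belong to the component of the start.

Every foothold of $\gamma$ is horizontally within $h$ of some $p_j$. A placement within $\xi$ of it is horizontally within $h+\varepsilon+\xi\le\rho$ of $s_j$. ∎

### C. Overall Completeness

**Theorem 3.** *There is a constant $C$, computable from $d$ and $D$, with the following property. On every solvable strict instance of size $(D,B)$, the w-RPG of Section II-C satisfies*

$$
\Pr[\mathrm{FAILURE}]\le B^C\exp(-N/B^C),\qquad N=\min(N_P,N_\sigma,N_Q). \tag{4}
$$

*Moreover, every such instance has a solution with at most $B^C$ mode changes.*

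*Proof.* Condition on the successful events in the proofs of Theorems 1 and 2. We have a set of at most $B^c$ retained placements, including those of the start and goal, to which the footholds of $\gamma$ have been moved. These form at most $B^c$ pairs $(I,x)$ with $x\in X_I$.

For each pair, apply Lemma 6 with $A=G_I(x)$ and $r=\eta$. Except with probability $B^c\exp(-N_Q/B^c)$, at most $B^c$ sampled configurations contain, for each pair, a subset of $G_I(x)$ that comes within $\eta$ of all its points.

Consider the waypoints and replacement points from the proof of Lemma 2. Keep the start and goal. Exchange every other replacement point for a sample within $\eta$ of it in the same set $G_I(x)$. At a junction of supports $I$ and $J$, use $G_{I\cup J}(x)$.

Each chosen sample is within $2\eta<\mu$ of its original waypoint. It therefore belongs to $O_I$, and at a junction also to $O_J$. Consecutive chosen samples thus lie in a common mode, and both are within $3\eta$ of one point of the corresponding $K_I$. By (A1), the local planner joins them, and w-RPG succeeds.

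Adding the three failure probabilities gives (4). A simple path through the chosen samples has at most $B^c$ edges, which bounds the number of mode changes. Every exponent in the argument comes from effective bounds for quantifier elimination and cylindrical decomposition, so $C$ is computable. ∎

The algebraic assumption was used only to bound $\mu,\eta,\xi$ and $\varepsilon$ from below. For strict instances with arbitrary geometry, these numbers are still positive by compactness. The same proof then gives exponential convergence with constants that depend on the instance.

## IV. Analysis

We first draw consequences for termination. We then examine why the constant is large and why the assumptions are needed.

### A. Theoretical Analysis

Theorem 3 provides a stopping rule. Given an error tolerance $0<p<1$, run w-RPG with

$$
N=\big\lceil B^C\ln(B^C/p)\big\rceil
$$

and report infeasibility if no solution is found. This report is always made on an unsolvable instance. On a solvable instance covered by the theorem, it is made with probability at most $p$. For a fixed robot, the numbers of draws and local planner calls are polynomial in $B$ and $\log(1/p)$.

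If only the answer is needed, the dependence on $B$ can be made polylogarithmic.

**Theorem 4.** *For fixed $d$ and $D$, solvability of strict instances of size $(D,B)$ can be decided deterministically in time polynomial in the bit length of their description. No bound on the number of steps is required.*

*Proof.* Compute the relation of Lemma 5 for $S=\{1,\dots,k\}$. By compactness, the instance is solvable exactly when $q_{\rm start}\sim_S^\mu q_{\rm goal}$ for some $\mu>0$. Quantifier elimination decides this sentence. ∎

Our examples are *footstep instances*. Like the Mode Sampling analysis of [1], they constrain only pairs of placements. They are abstract constraint systems, and we do not claim that a particular mechanism realizes them.

Write a placement as $(z,e)\in\mathbb R^2\times\mathbb R$, ranging over a box $X$ with $-1\le e\le1$. Let $E\subseteq X^2$ be the allowed left-right stances. Add a coordinate for shifting weight, and set

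$$
F_{\{1\}}=X^2\times(-2,-1),\quad F_{\{2\}}=X^2\times(1,2),\quad F_{\{1,2\}}=E\times(-2,2),\quad F_\emptyset=\emptyset .
$$

The start and goal have weight coordinate zero. The root pose is constant, and $C_N=\mathscr E$. Solutions correspond to sequences of stances in $E$ that change one foot at a time. The instance is strict when $E$ is relatively open.

*Short solutions can have far less clearance than Theorem 1 provides.* Arrange small open stones $-1,0,\dots,M+2$ in a row, assigned alternately to the two feet. Allow stances only on consecutive stones. The robot starts on the first two stones and finishes on the last two. Require $0<e_j<1/2$ on stones $1,\dots,M$, and require $e_j<e_{j+1}^2$ in a stance on stones $j,j+1$ for $1\le j<M$.

A solution with the fewest steps uses one placement per stone, so it has $0<e_1<2^{-2^{M-1}}$. On such a solution, the rate in (1) is doubly exponentially small in $M$. The constraints have degree two and coefficients $O(M)$, so (4) gives an inverse polynomial rate. The adjustments are easy to see here. The robot re-steps

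$$
(e_j,e_{j+1})=(0.1,\,0.4)\ \to\ (0.005,\,0.4)\ \to\ (0.005,\,0.1),
$$

and then advances with $e_{j+2}=0.4$.

*The constant $C$ must grow at least exponentially with $d$.* Take $M=1$ and add body coordinates $u_1,\dots,u_m$. In every mode require $0<u_m<2/B$ and $0<u_j<u_{j+1}^2$ for $j<m$. At the start and goal, let $u_m=1/B$ and $u_j=u_{j+1}^2/2$. In stances that use stone 1, require $e_1<u_1$.

For large $B$, these sets have size $(2,B)$. So does a suitable $L_I$ for straight-line connections: require all corners of the two points' bounding box to satisfy the inequalities for one pair of stones, or those for single support. The instance is solvable, but every solution has a placement with $0<e_1<(2/B)^{2^{m-1}}$. Uniform sampling needs at least order $(B/2)^{2^{m-1}}$ draws to find one. Letting $B$ grow gives $C\ge2^{m-1}$, while $d=m+O(1)$.

### B. Limits of Uniform Completeness

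Lemma 3 uses both openness and the ability to retrace a motion. Neither assumption can simply be dropped.

**Theorem 5.** *There are a fixed box $X\subset\mathbb R^3$ and fixed sets $E_1,E_2\subseteq X^2$, defined by Boolean combinations of rational linear inequalities, for which the following problems are undecidable. In each, the input is a rational start and goal.*

*(a) Solvability of the footstep instance with stance set $E_1$, which is closed.*

*(b) Existence of a one-way walk $\sigma_0,\dots,\sigma_l$ with every $(\sigma_j,\sigma_{j+1})\in E_2$, where $E_2$ is relatively open.*

*In either setting, no randomized algorithm that reports only valid solutions can succeed with probability at least $1/2$ on every solvable input within a computable time bound.*

*Proof.* We use the planar encoding of Turing machines due to Moore [25]. Distances in this proof use the maximum norm.

Fix a universal machine that erases its tape before halting. Write its symbols as the even digits in a sufficiently large even base $b$, with blank equal to zero. Encode the two halves of the tape as fractions $u,v\in[0,1)$, read outward from the head. Encode a configuration in state $j$ as $z=(2j+u,v)$.

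Each choice of a nonhalting state and two leading digits determines a closed rectangle $R$. On it, one machine step is a rational affine map $T_R$ with Lipschitz constant at most $b$. Let $T$ be the resulting partial map. The rectangles and the halting point $z_*$ are at mutual distances at least $1/b$. Given an initial encoding $z_0$, it is undecidable whether its orbit reaches $z_*$. Take $X$ large enough to contain all the points used below.

(a) Let $E_1$ consist of the diagonal of $X^2$ and all pairs $((z,0),(Tz,0))$. This set is closed. Start with both feet at $(z_0,0)$ and finish with both at $(z_*,0)$. If the machine halts, the feet can follow its orbit one at a time.

For the converse we use Post's argument [26]. Consider the property that the orbit of a placement's $z$ coordinate reaches $z_*$. Since $T$ is undefined at $z_*$, the two placements of any stance agree on this property. It is therefore constant along a solution. It holds at the goal, so it holds at the start.

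(b) We simulate the machine with strict inequalities, as has been done for hybrid automata [27]. Here the third coordinate bounds the accumulated error. Put $\lambda=1/(2b)$. Allow an *ordinary step* $(z,e)\to(z',e')$ if, for some rectangle $R$,

$$
\operatorname{dist}(z,R)<\lambda,\qquad \|z'-T_Rz\|+be<e'<\lambda .
$$

Allow an *exit step* from $(z,e)$ to any point if $\|z-z_*\|<\lambda$. These steps form a relatively open set $E_2$. Start at $(z_0,0)$ and take $(z_*,1)$ as the goal.

After $n$ ordinary steps, we claim that $T^nz_0$ is defined and

$$
\|z_n-T^nz_0\|\le e_n<\lambda .
$$

This holds for $n=0$. If the next step uses $R$, then $T^nz_0$ is at distance less than $1/b$ from $R$, so it lies in $R$. Hence

$$
\|z_{n+1}-T^{n+1}z_0\|\le\|z_{n+1}-T_Rz_n\|+be_n<e_{n+1}<\lambda .
$$

The goal can be entered only by an exit step. At the first exit step we have $\|T^nz_0-z_*\|<1/b$, so the machine has halted. Conversely, a halting computation gives a walk with $z_n=T^nz_0$ and $e_n=(b+1)^n\epsilon$ for $n\ge1$, where $\epsilon>0$ is sufficiently small.

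Finally, an algorithm with the stated guarantee would decide solvability: simulate it on every sequence of random bits up to its time bound. ∎

## V. Conclusion

We have shown that w-RPG is uniformly probabilistically complete on strict semi-algebraic instances, given spread samplers and a local planner as in Section II. The bound covers all three stages, allows uneven terrain and additional contacts, and depends only on the dimension and size of the instance. For fixed dimension and degree, the same argument decides solvability in polynomial time.

The result has two main limitations. First, the constant from our proof is far too large to serve as a practical sample budget. When a solution with generous clearance is known to exist, a bound such as (1) is much more informative. We do not know whether $C$ can be made singly exponential in $d$. Second, the result concerns reversible motion under open whole body constraints. By Theorem 5, a uniform guarantee for closed constraints or for one-way actions, such as jumps, will require further assumptions.
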